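# A Short Proof of the Global Optimality Criterion for DC Problems under Convex Inequality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jeyakumar and Glover characterized, by means of ε-subdifferentials, the global minimizers of a difference of continuous convex functions on a Banach space under an arbitrary family of continuous convex inequality constraints. Their theorem needs no constraint qualification. It is proved here in full from one exchange of quantifiers, which rests on a separation in $\mathbb R^n$ and Tychonoff's theorem. The only other tool is that a continuous convex function is the supremum of its continuous affine minorants. No sum rule, Farkas lemma or unconstrained optimality criterion is used. The Farkas lemma for consistent convex systems follows as a by-product.

**Key words:** DC optimization, global optimality, ε-subdifferential, affine minorant, minimax.

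## 1. Introduction

Let $X$ be a real Banach space, let $I$ be any index set, and let $p,f,g_i:X\to\mathbb R$, $i\in I$, be continuous and convex. This note concerns the difference convex (DC) problem

$$(P)\qquad \text{global minimize } p(x)-f(x)\quad\text{subject to } g_i(x)\le 0,\ i\in I.$$

The main theorem of Jeyakumar and Glover [13, Theorem 3.2] gives a dual condition that is necessary and sufficient for a feasible point to solve (P), with no regularity assumption. Their proof combines three results:

- Hiriart-Urruty's criterion [12] for unconstrained DC problems;
- the exact sum rule for ε-subdifferentials;
- a Farkas lemma for infinite convex systems, going back to Ha [11] and Gwinner [10].

They prove the third by two weak* separation arguments and the formula for the conjugate of a supremum.

Later work developed the calculus of epigraphs of conjugates for convex and DC programs, largely under closedness conditions [3, 4, 5]. For DC constraints, see [2], which again starts from the unconstrained criterion and applies ε-subdifferential calculus. The shortest derivation of the theorem that we know from these methods runs as follows. Let $C$ be the feasible set, $\delta_C$ its indicator function and $K$ the weak* closed convex cone generated by the sets $\operatorname{epi}g_i^*$. If $I\neq\emptyset$ and $p(a)=f(a)$, optimality of $a\in C$ amounts to

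$$\operatorname{epi}f^*\subset\operatorname{epi}(p+\delta_C)^*=\operatorname{epi}p^*+\operatorname{epi}\delta_C^*=\operatorname{epi}p^*+K .$$

The first equality is the sum rule and the second is the Farkas lemma. Thus two duality theorems remain to be proved.

Here both are replaced by one elementary statement. If $a$ is optimal and $\ell$ is an affine minorant of $f$, it is immediate that *for each point* $x$ some affine function $k\in K$ satisfies $\ell(x)\le p(x)+k(x)$. The dual condition says just that *one* $k\in K$ does so *for all points*. We carry out this exchange of quantifiers directly.

The individual devices are classical. Sets of affine minorants are the basic objects of abstract convexity [14], and Dolgopolik [6] uses them in place of conjugates for DC problems in Hilbert space. Our finite-dimensional step is the usual argument for theorems of the alternative, as in Fan, Glicksberg and Hoffman [9]. Following a finite step by compactness is the standard pattern for minimax theorems; see Fan [8], and Cassese [1] for families of functions under pointwise convergence. Tychonoff's theorem is used as in the proof of the Banach–Alaoglu theorem. The contribution is the resulting proof of the optimality criterion, and no novelty is claimed for the statements.

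Section 2 sets up the notation, states the exchange theorem and applies it to inequality systems. Section 3 deduces the optimality criterion, and Section 4 compares the proof with the earlier one. The exchange theorem is proved in the Appendix.

## 2. ε-Subdifferentials and Affine Minorants

Let $X'$ be the dual of $X$, with the weak* topology. We identify a pair $(u,r)\in X'\times\mathbb R$ with the function

$$k(x)=u(x)-r .$$

In this way $X'\times\mathbb R$ becomes the space $A$ of continuous affine functions on $X$. Since $r=-k(0)$ and $u(x)=k(x)-k(0)$, its topology is that of pointwise convergence. Closure in $A$ is denoted by $cl$.

For a proper lower semicontinuous (l.s.c.) convex function $h$ on $X$, put

$$M(h)=\{m\in A\mid m\le h\text{ on }X\}.$$

This is the set called $\operatorname{epi}h^*$ in [13]. We use the textbook fact [7, Proposition I.3.1] that

$$h(x)=\sup\{m(x)\mid m\in M(h)\}\qquad(x\in X).\tag{1}$$

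For real-valued $h$ and $\delta\ge0$, the $\delta$-subdifferential of $h$ at $a$ is

$$\partial_\delta h(a)=\{u\in X'\mid h(a)+u(x-a)-\delta\le h(x)\text{ for all }x\in X\}.$$

Every member of $A$ can be written as $x\mapsto h(a)+u(x-a)-\delta$ with $u\in X'$ and $\delta\in\mathbb R$. If it lies below $h$, evaluation at $a$ gives $\delta\ge0$. So the definition says that

$$M(h)=\{(u,\ \delta+u(a)-h(a))\mid \delta\ge0,\ u\in\partial_\delta h(a)\}.\tag{2}$$

The exchange of quantifiers is the following statement.

**THEOREM 2.1.** *Let $q:X\to\mathbb R$ be continuous and convex, let $a\in X$, and let $G\subset A$ be a convex set with $k(a)\le0$ for all $k\in G$. If*

$$(\forall x\in X)(\exists k\in G)\qquad q(x)+k(x)\ge0,\tag{3}$$

*then*

$$(\exists k\in cl\,G)(\forall x\in X)\qquad q(x)+k(x)\ge0.\tag{4}$$

*Proof.* This is proved in Section 5, independently of the other results of the paper. □

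For the constraint system, write

$$C=\{x\in X\mid g_i(x)\le0,\ i\in I\},\qquad G=\operatorname{cocone}\bigcup_{i\in I}M(g_i),\qquad K=cl\,G .$$

Here cocone denotes the set of finite nonnegative linear combinations, including $0$. Every member of $G$, and hence of $K$, is nonpositive on $C$.

**COROLLARY 2.1.** *Let $p:X\to\mathbb R$ be continuous and convex, let $f$ and all $g_i$ be proper l.s.c. convex functions, and suppose that $C\ne\emptyset$. Then*

$$f\le p\ \text{ on }C\quad\Longleftrightarrow\quad M(f)\subset M(p)+K.$$

*Proof.* If the inclusion holds, each $\ell\in M(f)$ satisfies $\ell\le p$ on $C$. Hence $f\le p$ on $C$ by (1).

Conversely, let $f\le p$ on $C$ and let $\ell\in M(f)$. We check (3) for $q=p-\ell$. If $x\in C$, take $k=0$. If $x\notin C$, then $g_i(x)>0$ for some $i$. By (1) some member of $M(g_i)$ is positive at $x$, and we take for $k$ a large multiple of it. Theorem 2.1, with any $a\in C$, now gives $k\in K$ with $\ell-k\le p$ on $X$. Thus $\ell=(\ell-k)+k\in M(p)+K$. □

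## 3. DC Minimization with Convex Constraints

The following is [13, Theorem 3.2], with the same hypotheses and conclusion.

**THEOREM 3.1.** *Let $p,f,g_i:X\to\mathbb R$, $i\in I$, be continuous and convex, and let $a\in C$. Then $a$ is a global minimizer of (P) if and only if, for every $\varepsilon\ge0$ and $v\in\partial_\varepsilon f(a)$, there exist $\gamma\in[0,\varepsilon]$ and $u\in\partial_\gamma p(a)$ such that*

$$\begin{pmatrix}v-u\\ v(a)-u(a)+\varepsilon-\gamma\end{pmatrix}\in cl\left(\operatorname{cocone}\bigcup_{\substack{i\in I\\ \delta\ge0}}\left\{\begin{pmatrix}u_i\\ \delta+u_i(a)-g_i(a)\end{pmatrix}\,\middle|\,u_i\in\partial_\delta g_i(a)\right\}\right).\tag{5}$$

*Proof.* Adding constants to $p$ and $f$ changes neither assertion, so assume $p(a)=f(a)=0$. Then $a$ is a global minimizer exactly when $f\le p$ on $C$.

By (2), the right side of (5) is $K$. Also by (2), the pairs

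$$\ell=(v,\ v(a)+\varepsilon),\quad \varepsilon\ge0,\ v\in\partial_\varepsilon f(a),$$

$$m=(u,\ u(a)+\gamma),\quad \gamma\ge0,\ u\in\partial_\gamma p(a),$$

run through $M(f)$ and $M(p)$ respectively. The left side of (5) is $\ell-m$. If $\ell-m\in K$, then $\gamma-\varepsilon=(\ell-m)(a)\le0$, so the restriction $\gamma\le\varepsilon$ holds automatically. The stated condition is therefore $M(f)\subset M(p)+K$, and Corollary 2.1 completes the proof. □

Two special cases follow. Neither was used above.

### 3.1. Farkas' Lemma and Convex Maximization

**COROLLARY 3.1** ([13, Theorem 2.1]). *Let $f$ and all $g_i$ be proper l.s.c. convex functions, and let $I$ and $C$ be nonempty. Then $f\le0$ on $C$ if and only if $M(f)\subset K$.*

*Proof.* The set $M(0)$ consists of the constants $-c$ with $c\ge0$. For any $i\in I$ and $m\in M(g_i)$ we have $m-nc\in M(g_i)$, so $-c=\lim_n (m-nc)/n\in K$. Hence $M(0)+K=K$. Now take $p=0$ in Corollary 2.1. □

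When $f$ is real-valued and continuous, apply this to $f-f(a)$ and use (2). It follows that $a\in C$ maximizes $f$ over $C$ if and only if $(v,v(a)+\varepsilon)\in K$ for all $\varepsilon\ge0$ and $v\in\partial_\varepsilon f(a)$.

### 3.2. Convex Programming

Let $f=0$ in (P). Then $a\in C$ is optimal if and only if $-(u,u(a))\in K$ for some $u\in\partial_0p(a)$. Necessity is the case $\varepsilon=0$ of Theorem 3.1. Conversely, such a $u$ gives $p(x)-p(a)\ge u(x-a)\ge0$ on $C$.

**EXAMPLE 3.1.** Minimize $p(x)=x$ on $\mathbb R$ subject to $x^2\le0$, so that $a=0$. The minorants of $x^2$ are the pairs $(u,r)$ with $r\ge u^2/4$. Hence

$$G=\{(u,r)\mid r>0\}\cup\{(0,0)\},\qquad K=\{(u,r)\mid r\ge0\}.$$

Condition (3) holds for $q=p$. The only $k\in K$ with $p+k\ge0$ on $\mathbb R$ is $k=(-1,0)$, which is not in $G$. So the closure cannot be omitted in (4) or in (5).

## 4. Conclusions

The whole proof of Theorem 3.1 consists of the two steps in the Appendix, the check of (3) in Corollary 2.1, and the change of notation (2).

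The saving comes from the order in which the unknowns are found. The earlier proof first obtains $u$ from the sum rule, and then needs the Farkas lemma to show that the remainder lies in $K$. Here the remainder $k$ is found first, as a limit of members of $G$. It lies in $K$ by construction, and $u$ is simply the slope of $\ell-k$.

Moreover, the separation step is against an orthant of $\mathbb R^n$. It always yields convex weights, and hence a point of $X$. There is no vertical hyperplane to exclude, which is the purpose of the consistency lemma and the segment argument in [13, Lemmas 5.1 and 5.2].

## 5. Appendix – Proof of the Exchange Theorem

*Proof of Theorem 2.1.*

*Step 1: finitely many points.* Let $F=\{x_1,\dots,x_n\}\subset X$ and $\eta>0$. We claim that some $k_{F,\eta}\in G$ satisfies

$$q+k_{F,\eta}\ge-\eta\quad\text{on }F.\tag{6}$$

Otherwise the convex set

$$\bigl\{\bigl(q(x_j)+k(x_j)+\eta\bigr)_{j=1}^n\ \big|\ k\in G\bigr\}\subset\mathbb R^n,$$

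which is nonempty by (3), is disjoint from the orthant $\mathbb R^n_+$. Separating the two sets gives $\lambda_1,\dots,\lambda_n\ge0$ with sum $1$ such that

$$\sum_j\lambda_j\bigl(q(x_j)+k(x_j)\bigr)\le-\eta\qquad\text{for all }k\in G.$$

Put $z=\sum_j\lambda_jx_j$. By convexity, $q(z)+k(z)\le-\eta$ for all $k\in G$, contrary to (3).

*Step 2: passage to the limit.* Direct the pairs $(F,\eta)$ by increasing $F$ and decreasing $\eta$. By Tychonoff's theorem $[-\infty,+\infty]^X$ is compact, so a subnet of $(k_{F,\eta})$ converges pointwise to some $k:X\to[-\infty,+\infty]$. By (6), $k\ge-q$ on $X$.

Each $h\in G$ is affine, so $h(x)+h(2a-x)=2h(a)\le0$. The inequality $h(x)\le-h(2a-x)$ passes to the limit, and therefore

$$-q(x)\le k(x)\le-k(2a-x)\le q(2a-x)\qquad(x\in X).$$

Thus $k$ is finite. It is affine, being a finite pointwise limit of affine functions. Since $q$ is continuous, the same inequalities show that $k$ is bounded near $a$, and so $k$ is continuous. Hence $k\in cl\,G$ and $q+k\ge0$ on $X$. □
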